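# A Predictor-Corrector Approach with a $T^{-3}$ Rate for Semi-Infinitely Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy optimization with smooth parameterized policies in semi-infinitely constrained Markov decision processes (SICMDPs). Under Fisher non-degeneracy and compatible function approximation, Wang et al. [2026] bound the reward gap by $O(T^{-1/2})$ and the constraint violation by $O(T^{-1/4})$ after $T$ exact policy evaluations, up to approximation error. We propose **S**emi-**I**nfinite **P**redictor-**C**orrector policy optimization (SI-PC), which improves both rates to $\widetilde O(T^{-3})$. It returns a single policy and needs no Slater condition. Its number of evaluations does not depend on the constraint index set. We also prove that the exponent 3 is optimal: no deterministic first-order method that stays within distance $T$ of its starting point has a better exponent with polynomial dependence on the problem constants.

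## 1 Introduction

Reinforcement learning (RL) agents must often meet a safety or service requirement at every point of a region. The SICMDP model of Zhang et al. [2024] describes such tasks by one cost constraint for each index $y$ in a continuum $Y$.

Wang et al. [2026] solve SICMDPs with SI-PDPO, which couples natural policy gradient (NPG) with a measure-valued multiplier. Their main convergence result, Theorem 3, concerns a mixture of the first $T$ iterates. Apart from regularization and smoothing terms, its reward gap is $O(T^{-1/2})+\delta$ and its violation is $O(T^{-1/4}+\sqrt\delta)$. Here $\delta=(1+\bar\rho)\delta_0$, where $\bar\rho$ bounds the multiplier and $\delta_0$ measures the approximation error. Their intermediate inequality (29) gives the rate $T^{-1/2}$ for the violation as well.

Their assumptions contain two further pieces of structure. **1)** At each iterate, one direction in parameter space moves the reward and all the costs toward their values under an optimal policy. **2)** This direction is a Lipschitz function of the parameter.

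In this paper we exploit both. Suppose the direction is known to accuracy $O(h)$. A step of length $h$ then lands within $O(h^2)$ of a point where the error has contracted by $e^{-h}$. Optimizing a linear model on a ball of that radius loses only $O(h^4)$, so the error should reach $O(h^3)$ after $\widetilde O(1/h)$ steps. The obstacle is that the direction depends on the unknown optimal policy. We show that every failed step can be converted into a cutting plane for the direction, at the cost of logarithmically many evaluations.

**Contributions.**

1) We propose SI-PC and prove that its reward gap and violation are both at most $\delta_0+\widetilde O(T^{-3})$, without Slater's condition or any regularity in $y$ (Theorem 1).

2) Under Slater's condition, we obtain the same rate without knowing $\delta_0$ (Corollary 1).

3) We prove an $\Omega(T^{-3})$ lower bound for deterministic methods, with one state and one constraint (Theorem 2).

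### 1.1 Related Works

**Policy Optimization in Constrained Markov Decision Processes** For general smooth policies, Ding et al. [2022a] prove a $T^{-1/2}$ rate for primal-dual NPG, and Mondal and Aggarwal [2024] give sample-based last-iterate bounds. Lu et al. [2026] obtain last-iterate complexity $\widetilde O(\epsilon^{-3.5})$ for log-linear policies without Fisher non-degeneracy. For tabular policies and finitely many constraints, Liu et al. [2021] obtain $O(\log T/T)$, and Gladin et al. [2023] obtain a linear rate by cutting planes on the multiplier. For SICMDPs, SI-CPO [Zhang et al., 2024] has rate $\widetilde O(T^{-1/2})$, and EPO [Zhang et al., 2025] assumes that finitely constrained subproblems are solved to optimality.

**Structured nonconvex optimization** The transferred approximation error is due to Agarwal et al. [2021]. Together with Fisher non-degeneracy it is known to imply weak gradient domination [Ding et al., 2022b]. Our inequality (2) comes from the same calculation, and is an approximate form of invexity [Hanson, 1981]. The closest result on rates is that of Fatkhullin et al. [2025], who use linearized constraints and a search over target values to obtain $\widetilde O(1/T)$ under hidden convexity.

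Predictor-corrector steps are classical [Allgower and Georg, 1990]. In work on nonsmooth stationarity, Davis et al. [2022] find descent directions by cutting planes, and Jordan et al. [2023] use bisection of failed steps and resisting oracles. Our new ingredients are a bisection that preserves the fourth-order error of a corrected step (Lemma A.1) and the adversary of Lemma A.3.

## 2 Preliminaries

### 2.1 Semi-Infinitely Constrained Markov Decision Process

Consider an MDP with finite state and action spaces, discount $\gamma\in(0,1)$ and initial distribution $\mu$. A *signal* $f$ is the reward $r$ or a cost $c_y$, $y\in Y$. Write $V_f^\pi=\mathbb E_\mu^\pi\sum_{k\ge0}\gamma^kf(s_k,a_k)$. Let $A_f^\pi$ be the advantage function and $\nu^\pi$ the normalized discounted state-action occupancy. The problem is

$$\max_\pi V_r^\pi\quad\text{s.t.}\quad g^\pi(y):=V_{c_y}^\pi-u_y\le0\quad\forall y\in Y.\tag{1}$$

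For an optimal policy $\pi^*$, put $\operatorname{gap}(\pi)=V_r^{\pi^*}-V_r^\pi$ and $\operatorname{viol}(\pi)=\sup_y[g^\pi(y)]_+$.

### 2.2 Parameterized Policies and the Oracle

For positive policies $\pi_\theta$, $\theta\in\mathbb R^d$, let $\psi_\theta=\nabla_\theta\log\pi_\theta$ and $F_\theta=\mathbb E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^\top]$. Let $w_{f,\theta}$ minimize $\mathbb E_{\nu^{\pi_\theta}}[(A_f^{\pi_\theta}-w^\top\psi_\theta)^2]$. We collect the values of all signals in $\mathbf V(\theta)=(V_f^{\pi_\theta})_f$ and $\mathbf V^*=(V_f^{\pi^*})_f$, and write $J_\theta q=(\langle\nabla_\theta V_f^{\pi_\theta},q\rangle)_f$.

A *query* at $\theta$ returns $\mathbf V(\theta)$, $J_\theta$ and $F_\theta$. Since $w_{f,\theta}=(1-\gamma)F_\theta^{-1}\nabla_\theta V_f^{\pi_\theta}$, one exact iteration of SI-PDPO uses one query. Throughout, $T$ counts all queries, including those at the starting point and the output.

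## 3 Semi-Infinite Predictor-Corrector Policy Optimization

### 3.1 The Common Direction

**Assumption 1** (Boundedness)**.** *We have $|r|,|c_y|\le R$ and $\sup_\pi\|g^\pi\|_\infty\le G$. Problem (1) has an optimal policy $\pi^*$, which we fix.*

**Assumption 2** (Scores)**.** *The scores $\psi_\theta(s,a)$ have norm at most $B$ and are $\beta$-Lipschitz in $\theta$.*

Call $\theta$ *regular* if

$$F_\theta\succeq\mu_FI\qquad\text{and}\qquad\sup_f\,\mathbb E_{\nu^{\pi^*}}\big[(A_f^{\pi_\theta}-w_{f,\theta}^\top\psi_\theta)^2\big]\le\varepsilon_{\rm bias}.$$

**Assumption 3** (Regular iterates)**.** *Every queried parameter is regular.*

These are Assumptions 2–4 of Wang et al. [2026], without Slater's condition, the conditions on $Y$ and on continuity in $y$, and the bound on $w_{f,\theta}$. They impose Assumption 2 along update segments. Our proof uses it on small balls around the iterates, of radius $2Dh$ in the notation below. Define

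$$\bar R=\frac R{1-\gamma},\qquad\delta_0=\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma},\qquad D=\frac B{\mu_F},$$

$$L=\frac{R(\beta+2B^2)}{(1-\gamma)^3},\qquad K=\frac\beta{\mu_F}+\frac B{\mu_F^2}\Big(2B\beta+\frac{B^3}{1-\gamma}\Big).$$

Taking the trace of $F_\theta$ at a regular point gives $d\le B^2/\mu_F$. In particular $K\ge1$.

**Proposition 1.** *Under Assumptions 1–2, each $\nabla_\theta V_f^{\pi_\theta}$ is $L$-Lipschitz. At regular parameters, $v(\theta):=F_\theta^{-1}\mathbb E_{\nu^{\pi^*}}[\psi_\theta]$ satisfies*

$$\|\mathbf V(\theta)+J_\theta v(\theta)-\mathbf V^*\|_\infty\le\delta_0,\tag{2}$$

$$\|v(\theta)\|\le D,\qquad\|v(\theta)-v(\theta')\|\le K\|\theta-\theta'\|.\tag{3}$$

The proof is in Appendix A.1.

### 3.2 The Level Formulation

A *merit function* is a convex function $H\ge0$ of bounded vectors $z=(z_r,(z_y)_{y\in Y})$ that is 1-Lipschitz for $\|\cdot\|_\infty$. It is *attainable* if $H(z)=0$ whenever $\|z-\mathbf V^*\|_\infty\le\delta_0$. Our main example is

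$$H_\lambda(z)=\Big[\max\big\{\lambda-z_r,\ \sup_y(z_y-u_y)\big\}-\delta_0\Big]_+,\tag{4}$$

which is attainable for $\lambda\le V_r^{\pi^*}$. Given $H$, define

$$M(x)=H(\mathbf V(x)),\qquad m_x(q)=H(\mathbf V(x)+J_xq),\qquad Z_x=\{q:m_x(q)=0\}.$$

One query at $x$ determines the convex model $m_x$ and the closed convex set $Z_x$. By (2), $v(x)\in Z_x$ whenever $H$ is attainable and $x$ is regular.

### 3.3 Predictor-Corrector Method for a Fixed Level

For a tolerance $\epsilon>0$, set

$$h=\min\Big\{\frac1{4K},\Big(\frac\epsilon{256LK^2D^2}\Big)^{1/3}\Big\},\qquad\eta=4KDh\le D,\qquad\alpha_0=\frac\epsilon{16LD^2}.\tag{5}$$

**Policy Update** Let $\|p\|\le D$ and $0<\alpha\le h$. The *step* $(x,p,\alpha)$ queries the predictor $\tilde x=x+\alpha p$ and then the corrected point

$$x^+=\tilde x+q,\qquad q\in\arg\min_{\|q\|\le\eta\alpha}m_{\tilde x}(q),$$

with a fixed rule for ties. The step is *accepted* if

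$$M(x^+)\le e^{-\alpha}M(x)+\alpha\epsilon/8+2L\eta^2\alpha^2,\tag{6}$$

and *rejected* otherwise.

**Direction Update** At each iterate $\theta_k$ we keep a convex body $P$ of candidate directions and try the step $(\theta_k,p,h)$ with $p$ the centroid of $P$. If it is rejected, repeated halving finds a rejected step $(x,p,\alpha)$ with $\alpha\le\alpha_0$. We then cut $P$ through $p$ and keep the side facing $Z_x$.

These updates form the routine $\mathrm{Descend}(H)$. SI-PC runs it on $H_\lambda$ and bisects on $\lambda$. Appendix B states both procedures in full.

### 3.4 Convergence Analysis

**Theorem 1** (Convergence of SI-PC)**.** *Under Assumptions 1–3, for every $\epsilon>0$, SI-PC returns a parameter $\hat\theta$ with*

$$\operatorname{gap}(\pi_{\hat\theta})\le\delta_0+2\epsilon,\qquad\operatorname{viol}(\pi_{\hat\theta})\le\delta_0+\epsilon.$$

*With $\iota=\log(2+(\bar R+G+LD^2)/\epsilon)$, the number of queries is*

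$$T=O\Big(d\,\iota^4\Big[K+\Big(\frac{LK^2D^2}\epsilon\Big)^{1/3}\Big]\Big).\tag{7}$$

*All queries lie within $O(D\iota)$ of $\theta_0$. The implied constants are absolute.*

Thus both errors are $\delta_0+\widetilde O(d^3LK^2D^2/T^3)$ once $T$ exceeds $\widetilde O(dK)$. The merit function (4) uses $\delta_0$. Slater's condition makes this knowledge unnecessary.

**Corollary 1.** *Suppose also that some policy has $\sup_yg^\pi(y)\le-\xi<0$, and let $\bar\rho>\rho_*:=2\bar R/\xi$. A variant of SI-PC that does not use $\varepsilon_{\rm bias}$ satisfies (7) and*

$$\operatorname{gap}(\pi_{\hat\theta})\le(1+\bar\rho)(\delta_0+2\epsilon),\qquad\operatorname{viol}(\pi_{\hat\theta})\le\frac{1+\bar\rho}{\bar\rho-\rho_*}(\delta_0+2\epsilon).$$

Both results are proved in Appendix A.2.

**Remark 1** (Where regularity is needed)**.** Assuming regularity on all of $\mathbb R^d$ forces every policy to be near-optimal [arXiv:2612.38297], so we keep the pointwise form of Wang et al. For Theorem 1 it also suffices that regularity hold on the fixed set

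$$\big\{\theta:\operatorname{viol}(\pi_\theta)\le\max\{\operatorname{gap}(\pi_{\theta_0}),\operatorname{viol}(\pi_{\theta_0}),\delta_0+\epsilon\}\big\}.$$

**Remark 2** (Avoiding maximization over $Y$)**.** Suppose $g^\pi$ is $L_g$-Lipschitz and $\phi_u$ is a probability measure giving mass at least $q_0$ to every ball of radius $r_0$ centered in $Y$. The supremum in (4) may be replaced by $\kappa\log\int e^{(z_y-u_y)/\kappa}d\phi_u$. This functional is convex, 1-Lipschitz and at most the supremum, so the proof and (7) are unchanged for every $\kappa>0$. The violation bound increases by $L_gr_0+\kappa\log(1/q_0)$. The method then accesses $Y$ only through integrals, as exact SI-PDPO does.

## 4 Optimality of the Rate

A deterministic method may know the constants in the assumptions. It accesses the MDP and the policy class only through queries.

**Theorem 2** (Lower bound)**.** *For every $\zeta>0$ there is $c_\zeta>0$ such that the following holds for all large $T$ and all $\varrho\in[4,T]$. Take any deterministic method that makes at most $T$ queries, all within distance $\varrho$ of $\theta_0=0$. There is an instance with one state, one constraint, $\gamma=1/2$, $R=1$ and $G=\xi=2$ such that:*

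*(a) Assumptions 1–3 hold with $d,B,\beta\le T^\zeta$, $\mu_F=1/3$ and $\delta_0=T^{-5}$. These constants depend only on $T$ and $\zeta$. Also $\|w_{f,\theta}\|\le1$ at every query, and $D_{\rm KL}(\pi^*\|\pi_{\theta_0})=O(\varrho+\log T)$.*

*(b) Some parameter within distance 4 of $\theta_0$ is feasible and optimal.*

*(c) Every queried policy, and every mixture of them, has violation at least $c_\zeta T^{-3}$.*

*The same statement holds with the reward gap in place of the violation.*

Since $\zeta$ is arbitrary, no such method guarantees error $\operatorname{poly}(d,B,\beta,1/\mu_F)\,(\delta_0+T^{-3-c})$ under Assumptions 1–3 for any $c>0$. The proof is in Appendix A.3.

## 5 Conclusion

The assumptions used to analyze SI-PDPO provide a Lipschitz direction that serves all constraints at once. Learning it from rejected steps gives the rate $\widetilde O(T^{-3})$, and the exponent is optimal in the sense of Theorem 2.

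**Limitations** First, like Theorem 3 of Wang et al., our results assume exact evaluations and are not sample complexity bounds. Second, $T$ counts queries. Between queries, SI-PC solves convex problems and computes centroids in $\mathbb R^d$, which costs more than an NPG update. Third, SI-PC needs $B$, $\beta$ and $\mu_F$ as inputs, and (7) depends polynomially on them. Finally, Theorem 2 does not cover randomized methods.

## A Omitted Proofs

### A.1 Proof of Proposition 1

The law of $(s_0,a_0,\dots,s_k,a_k)$ has score $\Sigma_k=\sum_{j\le k}\psi_\theta(s_j,a_j)$, which is bounded by $(k+1)B$ and is $(k+1)\beta$-Lipschitz. This law is therefore $(k+1)B$-Lipschitz in $\theta$ for the $\ell_1$ norm. Hence $\nabla_\theta V_f^{\pi_\theta}=\sum_k\gamma^k\mathbb E[f(s_k,a_k)\Sigma_k]$ has Lipschitz constant at most

$$R\sum_k\gamma^k\big((k+1)\beta+(k+1)^2B^2\big)\le L.$$

Likewise $\nu^{\pi_\theta}$ is $B/(1-\gamma)$-Lipschitz in $\ell_1$. So $F_\theta$ is Lipschitz in operator norm with constant $2B\beta+B^3/(1-\gamma)$. The bound $\|v\|\le D$ is immediate, and the second part of (3) follows from

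$$v(\theta)-v(\theta')=F_\theta^{-1}\Big(\mathbb E_{\nu^{\pi^*}}[\psi_\theta-\psi_{\theta'}]+(F_{\theta'}-F_\theta)v(\theta')\Big).$$

The performance difference and policy gradient identities [Wang et al., 2026, Lemma A.3], with the normal equations for $w_{f,\theta}$, give

$$V_f^{\pi^*}-V_f^{\pi_\theta}=\frac{\mathbb E_{\nu^{\pi^*}}[A_f^{\pi_\theta}]}{1-\gamma},\qquad\nabla_\theta V_f^{\pi_\theta}=\frac{F_\theta w_{f,\theta}}{1-\gamma}.$$

Thus $\langle\nabla_\theta V_f^{\pi_\theta},v(\theta)\rangle=\mathbb E_{\nu^{\pi^*}}[w_{f,\theta}^\top\psi_\theta]/(1-\gamma)$. Subtracting and applying Cauchy–Schwarz proves (2). □

### A.2 Proof of Theorem 1

Since $H$ is 1-Lipschitz, Proposition 1 gives $|M(x+q)-m_x(q)|\le L\|q\|^2/2$. Applying this twice at the predictor shows that every step satisfies

$$M(x^+)\le M(x')+L\eta^2\alpha^2\qquad\text{whenever }\|x'-x-\alpha p\|\le\eta\alpha.\tag{8}$$

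**Lemma A.1** (Rejected steps)**.** *Suppose $(x,p,\alpha)$ is rejected.*

*(a) If $(x,p,\alpha/2)$ is accepted with result $x_1$, then $(x_1,p,\alpha/2)$ is rejected.*

*(b) If $\alpha\le\alpha_0$, then no point of $Z_x$ is within distance $\eta$ of $p$.*

*Proof.* (a) Suppose the second half-step is also accepted, with result $x_2$. Each half-step deviates from its predictor by at most $\eta\alpha/2$, so $\|x_2-x-\alpha p\|\le\eta\alpha$. Two applications of (6) give

$$M(x_2)\le e^{-\alpha}M(x)+\alpha\epsilon/8+L\eta^2\alpha^2.$$

By (8) with $x'=x_2$, the full step satisfies (6). This is a contradiction.

(b) Suppose $q\in Z_x$ and $\|q-p\|\le\eta$. Then $\|q\|\le2D$, and convexity gives $m_x(\alpha q)\le(1-\alpha)M(x)$. Since $M\ge0$,

$$M(x+\alpha q)\le(1-\alpha)M(x)+2LD^2\alpha^2\le e^{-\alpha}M(x)+\alpha\epsilon/8.$$

By (8) with $x'=x+\alpha q$, the step is accepted. This is again a contradiction. □

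**Lemma A.2** (A fixed level)**.** *If $\mathrm{Descend}(H)$ returns a parameter $\theta$, then $M(\theta)\le\epsilon$. If $H$ is attainable, the routine does not fail.*

*Proof.* **Accepted steps.** By (5), $2L\eta^2h=32LK^2D^2h^3\le\epsilon/8$. Also $\alpha\le2(1-e^{-\alpha})$ for $\alpha\le1$. Every accepted step therefore satisfies

$$M(x^+)\le e^{-\alpha}M(x)+(1-e^{-\alpha})\epsilon/2.\tag{9}$$

After the $N$ outer iterations of Algorithm 1, $M(\theta_N)\le e^{-Nh}M(\theta_0)+\epsilon/2\le\epsilon$.

**Cuts.** Let $H$ be attainable and fix an iteration $k$. Let $\mathcal B$ be the ball with center $(1-Kh)v(\theta_k)$ and radius $KDh$. It lies in the initial body $\{\|p\|\le D\}$, and its points are within $2KDh$ of $v(\theta_k)$. We claim that no cut removes a point of $\mathcal B$.

Suppose $(\theta_k,p,h)$ is rejected. By Lemma A.1(a), the step $(x,p,\alpha)$ is rejected after each pass through the halving loop. The accepted half-steps have total length at most $h$, so the final $x$ satisfies $\|x-\theta_k\|\le(D+\eta)h\le2Dh$. By (3), every $p'\in\mathcal B$ is within $4KDh=\eta$ of $v(x)$.

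The set $Z_x$ contains $v(x)$, so it is nonempty. Let $q$ be the projection of $p$ onto $Z_x$. Lemma A.1(b) gives $\|q-p\|>\eta$. For $\mathbf n=(q-p)/\|q-p\|$, the projection inequality gives $\langle\mathbf n,v(x)-p\rangle\ge\|q-p\|>\eta$. Hence $\langle\mathbf n,p'-p\rangle>0$ for all $p'\in\mathcal B$, which proves the claim.

A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [Grünbaum, 1960]. After $\lceil3d\log(1/(Kh))\rceil$ cuts, less than a fraction $(Kh)^d$ of the initial volume would remain. But $\mathcal B$ occupies exactly that fraction. So one of the permitted trials is accepted. □

*Proof of Theorem 1.* **Accuracy.** By Lemma A.2, a run on $H_\lambda$ can fail only if $\lambda>V_r^{\pi^*}$. The first run therefore succeeds, and the bisection maintains $\lambda_+\ge V_r^{\pi^*}$ and $H_{\lambda_-}(\mathbf V(\hat\theta))\le\epsilon$. At termination $\lambda_-\ge V_r^{\pi^*}-\epsilon$. Both error bounds now follow from (4).

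**Queries.** There are $O(\iota)$ runs. Each has $N=O(\iota/h)$ outer iterations, because $M(\theta_0)\le2\bar R+G$. Each iteration has $O(d\iota)$ trials. Each trial has $O(\iota)$ steps of two queries. Multiplying gives (7). Iteration $k$ stays within $2Dh$ of $\theta_k$, so all queries are within $2DNh=O(D\iota)$ of $\theta_0$. □

Regularity was used only in runs with $\lambda\le V_r^{\pi^*}$, at points reached from $\theta_0$ by accepted steps. By (9), these points have $M\le\max\{M(\theta_0),\epsilon\}$. This proves Remark 1.

*Proof of Corollary 1.* Replace (4) by

$$H_\lambda(z)=\frac1{1+\bar\rho}\Big[\lambda-z_r+\bar\rho\sup_y[z_y-u_y]_+\Big]_+.$$

This merit function is attainable for $\lambda\le V_r^{\pi^*}-(1+\bar\rho)\delta_0$. Start the bisection with $\lambda_-=-\bar R-\bar\rho G$, $\lambda_+=\bar R$ and $\hat\theta=\theta_0$, so that $H_{\lambda_-}(\mathbf V(\hat\theta))=0$. Stop when $\lambda_+-\lambda_-\le(1+\bar\rho)\epsilon$. The argument above gives (7) and

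$$\operatorname{gap}(\pi_{\hat\theta})+\bar\rho\operatorname{viol}(\pi_{\hat\theta})\le(1+\bar\rho)(\delta_0+2\epsilon).$$

Mixing the occupancies of any $\pi$ and the Slater policy in the ratio $\xi:\operatorname{viol}(\pi)$ gives a feasible policy. Comparing it with $\pi^*$ yields $\operatorname{gap}(\pi)\ge-\rho_*\operatorname{viol}(\pi)$. The two bounds follow. □

### A.3 Proof of Theorem 2

Auxiliary notation in this subsection is local. We first build a function that is constant along a hidden family of curves, although it appears to grow with time at all queried points.

**Lemma A.3** (Resisting oracle)**.** *There is an absolute constant $C$ with the following property. Fix an integer $m\ge2$, let $T$ be large, and put $\Lambda=T^{C/m}$ and $N=T(10m)^m$. For some $n\le\Lambda$, an adversary can answer at most $T$ adaptively chosen points $(\tau_i,X_i)\in[-T^3,T^3]\times\mathbb R^n$, one at a time, and then produce smooth maps $\Gamma:\mathbb R\to\mathbb R^n$ and $\varphi:\mathbb R^n\to\mathbb R$ such that:*

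*(a) the first and second derivatives of $\Gamma$ and $\varphi$ are bounded by $\Lambda$;*

*(b) with $p_i=X_i-\Gamma(\tau_i)$, the $i$th answer was $(\Gamma'(\tau_i),\varphi(p_i),\nabla\varphi(p_i))$;*

*(c) $|\varphi(p_i)-\tau_i|\le N+1$ for every $i$.*

*Proof.* Set

$$k=\lceil(T+1)^{1/m}\rceil,\quad b=10mk,\quad\omega=\frac1{\log T},\quad n=\lceil(b/\omega)^2\rceil,$$

$$\sigma=1-1/m,\qquad c=2^{1/\sigma-1}-1\in(0,1].$$

**Step 1: closing time blocks.** The blocks $[j,j+1]$, $j\in\mathbb Z$, are initially *open* and have weight 1. A *closing of rank $i$* closes a set $I$ of at most $5b^i$ blocks that are consecutive among the open blocks. It adds $10/b$ to the weights of the $b^{i+1}$ nearest open blocks on each side of $I$. These $2b^{i+1}$ blocks form a *window of rank $i+1$*.

At a query with time $\tau$, close the block starting at $\lfloor\tau\rfloor$ with rank 0, if it is open. Then consider $i=1,2,\dots$ in turn. If some open block lies in $k$ windows of rank $i$, close it together with the $2b^i$ nearest open blocks on each side, with rank $i$. Otherwise stop. This schedule is in the spirit of list labeling [Itai et al., 1981].

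The open blocks of a window are consecutive among the open blocks. A closing of rank $i\ge1$ therefore closes all of the $k$ windows that triggered it, and no window triggers twice. By induction there are at most $T/k^i$ closings of rank $i$, and none of rank $m$. The number of closed blocks is at most $\sum_{i<m}5T(b/k)^i\le N$.

Between queries, each open block lies in fewer than $k$ windows of each rank. Indeed, a query creates at most one new window of each rank, and if it raises a count to $k$, that window is then closed completely. So the counts never exceed $k$, and all weights stay in $[1,1+10mk/b]=[1,2]$.

**Step 2: sites and their separation.** Let

$$\mathcal C=\bigcup_{i=0}^n\omega\Big(\mathbb Z^n+\frac i{n+1}\mathbf 1\Big).$$

A *site* is a pair $q=(j,x)$ with $j\in\mathbb Z$, $|j|\le T^3$ and $x\in\mathcal C$. At most $(n+1)T$ sites will receive real labels. When block $[j,j+1]$ is closed, it receives a displacement $u_j\in\{\pm\omega\}^n$. Put $u_j=0$ while it is open. The *position* of a site is $P(j,x)=x-\sum_{i<j}u_i\in\mathcal C$.

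For two sites, let $\Delta$ be the difference of their positions. Let $\ell$ and $W$ be the number and the total weight of the open blocks between them. Define their *separation*

$$\mathsf d=\max\{\|\Delta\|-c\ell,\ W\}.$$

We claim that $\mathsf d^\sigma$ satisfies the triangle inequality. Take three sites with $\mathsf d_{12}\ge\mathsf d_{23}$. We have $\ell_{12}\le\ell_{13}+\ell_{23}$ and $\ell_{23}\le W_{23}\le\mathsf d_{23}$, so

$$\mathsf d_{13}\le\mathsf d_{12}+(1+2c)\mathsf d_{23}.$$

The concave function $(1+t^\sigma)^{1/\sigma}$ lies above its chord $1+(1+2c)t$ on $[0,1]$. This proves the claim.

**Step 3: closings never reduce the separation of labeled sites.** Give all blocks of a closing $I$ the same displacement $u$, chosen so that

$$|\langle\Delta,u\rangle|\le c\|\Delta\|\quad\text{for every pair of already labeled sites}.\tag{10}$$

Such a $u$ exists for large $T$. By Hoeffding's inequality, random signs fail for one pair with probability at most $2e^{-c^2(\log T)^2/2}$, and there are $T^{O(1)}$ pairs. Note that $\|u\|=\omega\sqrt n\ge b$.

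Take a labeled pair with $a$ blocks of $I$ between them, and let primes denote values after the closing. If $a=0$, then $\Delta$ and $\ell$ are unchanged and $W'\ge W$. If $a\ge1$, then $\Delta'=\Delta\pm au$ and $\ell'=\ell-a$. By (10),

$$\|\Delta'\|^2\ge(\|\Delta\|-ac)^2+a^2(b^2-c^2).$$

Hence $\|\Delta'\|-c\ell'\ge\|\Delta\|-c\ell$ and $\|\Delta'\|\ge a(b-1)$. It remains to show $\mathsf d'\ge W$. Let $i$ be the rank of the closing.

- Suppose $\ell'\ge ab/5$. At least $\min\{\ell',b^{i+1}\}\ge ab/5$ of the remaining blocks between the sites belong to the new window. They gain weight at least $2a$, and at most $2a$ was lost. So $W'\ge W$.
- Suppose $\ell'<ab/5$. Since $b\ge10$, we have $\|\Delta'\|-c\ell'\ge a(b-1)-\ell'\ge2(\ell'+a)\ge W$.

**Step 4: labels.** Put $A=(2T^3)^{1/m}$. Since $\ell\le2T^3$, we have $A\mathsf d^\sigma\ge A\ell^\sigma\ge\ell$. Let

$$E_j=\big[\,j-\#\{\text{closed blocks left of }j\},\ j+\#\{\text{closed blocks right of }j\}\,\big].$$

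We maintain labels $\phi$ such that

$$|\phi(q)-\phi(q')|\le A\,\mathsf d(q,q')^\sigma,\qquad\phi(j,x)\in E_j.\tag{11}$$

Closings preserve (11), by Step 3 and because $E_j$ only grows.

To label a new site $q=(j,x)$, we need a common point of $E_j$ and the intervals with centers $\phi(q')$ and radii $A\mathsf d(q,q')^\sigma$. The latter meet pairwise by Step 2. Each meets $E_j$, because for $q'=(j',x')$ the interval $E_{j'}$ is a translate of $E_j$ by $\pm\ell(q,q')$. Finitely many pairwise intersecting intervals have a common point, so a label exists. By Step 1 it satisfies $|\phi(j,x)-j|\le N$.

**Step 5: answers.** We use the classical covering by diagonally shifted cubes. Take a smooth bump on $\mathbb R$ that is positive exactly on $(-\omega/2,\omega/2)$ and equals 1 for $|t|\le\omega n/(2n+2)$. Center its $n$-fold tensor product at each $x\in\mathcal C$. At any point, at most $n+1$ of these products are nonzero. At least one equals 1, since each of the $n$ coordinates rules out at most one of the $n+1$ grids. Normalizing gives a partition of unity $(\chi_x)_{x\in\mathcal C}$. It commutes with translations by $\omega\mathbb Z^n$, and its first two derivatives can be taken to be $(n/\omega)^{O(1)}$.

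Fix a smooth $S$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. At a query $(\tau,X)$, perform the closings of Step 1. Put $j=\lfloor\tau\rfloor$ and $X'=X-S(\tau-j)u_j$. Label every unlabeled site $(j,x)$ with $\chi_x(X')>0$, and answer

$$\Big(S'(\tau-j)u_j,\ \sum_x\chi_x(X')\phi(j,x),\ \sum_x\nabla\chi_x(X')\phi(j,x)\Big).$$

**Step 6: the final maps.** After the last query, close all remaining blocks in $[-T^3,T^3]$ with one displacement satisfying (10), and create no window. Now $\ell'=0$ for every pair, so the second case of Step 3 shows that separations do not decrease. Hence

$$|\phi(q)-\phi(q')|\le A\|P(q)-P(q')\|^\sigma.$$

McShane's extension $\bar\phi(x)=\min_q\{\phi(q)+A\|x-P(q)\|^\sigma\}$ has the same Hölder bound and satisfies $\bar\phi(P(q))=\phi(q)$. Define

$$\Gamma(\tau)=\sum_jS(\tau-j)u_j,\qquad\varphi=\sum_{x\in\mathcal C}\bar\phi(x)\chi_x.$$

At a query, $X-\Gamma(\tau)=X'-\sum_{i<j}u_i$. Translation invariance of the partition gives (b). The answered value is an average of labels within $N$ of $j$, which gives (c).

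The centers active at any one point are within $\omega\sqrt n$ of each other. Subtracting the value of $\bar\phi$ at one of them shows that the first two derivatives of $\varphi$ are at most $A(n/\omega)^{O(1)}$. Those of $\Gamma$ are $O(\omega\sqrt n)$. This gives (a) for a suitable $C$. □

*Proof of Theorem 2.* Apply Lemma A.3 with $m$ large in terms of $\zeta$. Put $d=n+1$ and $h=1/(N+1)$.

**The instance.** The actions are $a^*$ and the pairs $(o,\mathbf j)\in\{\pm1\}\times\{0,1,2\}^d$. Reward and cost coincide. They equal 0 at $a^*$ and $o$ at $(o,\mathbf j)$. The threshold is 0. Always playing $a^*$ is optimal, and we take this as $\pi^*$. Playing $o=-1$ gives $\xi=2$.

For $\theta=(t,x)\in\mathbb R\times\mathbb R^n$, introduce coordinates $\vartheta=(t,p)$ with $p=x-h^2\Gamma(t/h)$. This change of coordinates has Jacobian $Q=I+O(h\Lambda)$ and second derivative at most $\Lambda$. Fix a smooth compactly supported $\Xi$ with $\Xi(z)=e^z$ on $[-1,1]$ and $\Xi(z)=0$ for $z\le-2$. Define

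$$U=h\varphi(p/h^2)-t,\qquad\Phi=h^3\,\Xi(U),\qquad\frac{s(t)}{1-s(t)}=h^4e^{4(t-\varrho)/9}.$$

In the coordinates $\vartheta$ we have $\Phi=O(h^3)$, $\nabla\Phi=O(\Lambda h^2)$ and $\nabla^2\Phi=O(\Lambda+h\Lambda^2)$.

The numbers $q_j(z)=\frac2{27}(2+\cos(z+2\pi j/3))^2$, $j=0,1,2$, sum to 1 and have Fisher information $4/9$ for every $z$. The policy is

$$\pi_\theta(a^*)=s,\qquad\pi_\theta(o,\mathbf j)=(1-s)\,\frac{1+o\Phi}2\prod_{i=1}^dq_{\mathbf j_i}(\vartheta_i).$$

On all of $\mathbb R^d$, its scores are bounded and Lipschitz with constants $\Lambda^{O(1)}$. So $d,B,\beta\le T^\zeta$ for large $m$. Also $D_{\rm KL}(\pi^*\|\pi_{\theta_0})=-\log s(0)=O(\varrho+\log T)$.

**The oracle.** The mean cost is $\bar c=(1-s)\Phi$, and both values equal $2\bar c$. Let $e_0$ be the unit vector of the coordinate $t$. In the coordinates $\vartheta$, the Fisher matrix is

$$F=\tfrac{16}{81}s(1-s)e_0e_0^\top+(1-s)\Big[\tfrac49I+\frac{\nabla\Phi\nabla\Phi^\top}{1-\Phi^2}\Big].\tag{12}$$

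In the coordinates $\theta$, the gradient is $2Q^\top\nabla\bar c$ and the Fisher matrix is $Q^\top FQ$.

The oracle's reply at $(t,x)$ is thus determined by $t$ and the adversary's answer at $(t/h,x/h^2)$. Since $|t/h|\le T^3$, we can run the method against the adversary and fix the instance afterwards. By Lemma A.3(b), the method makes the same queries on that instance. By Lemma A.3(c), every query has $|U|\le1$.

**Regularity.** At a query, $s\le h^4$, so (12) gives $F=\frac49I+O(\Lambda^2h^4)$. We also have

$$\nabla\bar c=O(\Lambda h^2),\qquad w=F^{-1}\nabla\bar c,\qquad\psi(a^*)=\tfrac49(1-s)e_0.$$

Since $|U|\le1$, we have $\partial_t\Phi=-\Phi$, and so $\partial_t\bar c=-\bar c+O(h^7)$. Therefore

$$w^\top\psi(a^*)=\partial_t\bar c+O(\Lambda^3h^6)=-\bar c+O(\Lambda^3h^6).$$

The advantage of $a^*$ is exactly $-\bar c$, and $w^\top\psi$ does not depend on the coordinates. The approximation condition therefore holds with $\delta_0=T^{-5}$ when $m>3C$ and $T$ is large. Moreover $Q^\top FQ\succeq I/3$ and $\|Q^{-1}w\|\le1$. This proves (a).

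**The error.** The starting point is a query, so $|U|\le1$ there. Increasing $t$ from 0 to 3 with $p$ fixed gives $U\le-2$ and $\bar c=0$. It moves $x$ by at most $3h\Lambda\le1$. This proves (b).

At every query the violation is $2(1-s)h^3e^U\ge h^3/e\ge c_\zeta T^{-3}$. Values of mixtures are averages, which proves (c). Replacing $\Phi$ by $-\Phi$ throughout gives the same bound for the reward gap. □

## B Omitted Algorithms

**Algorithm 1** $\mathrm{Descend}(H)$

Use the parameters (5). Query $\theta_0$ and set $N=\lceil h^{-1}\log(2+2M(\theta_0)/\epsilon)\rceil$.

For $k=0,\dots,N-1$, set $P=\{p:\|p\|\le D\}$ and make at most $\lceil3d\log(1/(Kh))\rceil$ trials of the following form.

1. Let $p$ be the centroid of $P$. If the step $(\theta_k,p,h)$ is accepted, call its result $\theta_{k+1}$ and go to the next $k$.
2. Set $(x,\alpha)=(\theta_k,h)$. While $\alpha>\alpha_0$: halve $\alpha$, perform the step $(x,p,\alpha)$, and replace $x$ by its result if it is accepted.
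3. If $Z_x$ is empty, **fail**. Otherwise let $q$ be the projection of $p$ onto $Z_x$, and replace $P$ by $P\cap\{p':\langle q-p,p'-p\rangle\ge0\}$.

If all trials for some $k$ are rejected, **fail**. Otherwise **return** $\theta_N$.

**Algorithm 2** SI-PC

1. Set $\lambda_-=-\bar R$, $\lambda_+=\bar R$ and $\hat\theta=\mathrm{Descend}(H_{\lambda_-})$.
2. While $\lambda_+-\lambda_->\epsilon$, run $\mathrm{Descend}(H_\lambda)$ at the midpoint $\lambda$. If it fails, set $\lambda_+=\lambda$. Otherwise set $\lambda_-=\lambda$ and store its output as $\hat\theta$.
3. **Return** $\hat\theta$.
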